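\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tp}{top}
\newcommand{\PM}{\textsc{PluralityMatching}\xspace}
\newcommand{\QC}{\textsc{QuantileChallenge}\xspace}
\newcommand{\GC}{\textsc{GreedyCapture}\xspace}

\title{Metric Distortion When Distances Can Be Compared Across Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voters and candidates lie in a metric space, and we must select a candidate with small total distance to the voters. Gkatzelis, Halpern, and Shah showed that the best deterministic distortion achievable from the voters' rankings is $3$, and that it is $2+\alpha$ for $\alpha$-decisive voters and unboundedly many candidates. We ask how far these bounds can be improved when the rule is given the \emph{complete order} of all voter--candidate distances.

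We prove that, with unboundedly many candidates, every deterministic rule of this kind has distortion at least $1+\sqrt{1+\alpha}$. At $\alpha=0$, the extra information therefore brings no improvement. The same holds for the metric $1$-median problem, where we show that the best ratio of a deterministic algorithm that only compares distances is exactly $2$. In general metrics the extra information does help: we give a deterministic rule with distortion at most $8/3$, against the lower bound $1+\sqrt2$.

We also show that $1+\sqrt{1+\alpha}$ is exactly optimal for deterministic comparison rules, for every $\alpha$, if the goal is to bound the factor by which more than three quarters of the voters can all prefer another candidate. Finally, the construction shows that the $(1+\sqrt2)$-proportionality of \GC is optimal among deterministic comparison-based clustering algorithms with three or more centers.
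\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of the metric distortion problem consists of a set $V$ of voters and a set $C$ of candidates in a space with an unknown metric $d$. A rule receives ordinal information about $d$ and selects a candidate. Its \emph{distortion} is the worst-case ratio between the total distance of the voters to that candidate and their total distance to the best one. Usually the information consists of one ranking of the candidates per voter. Rankings conceal two things: how large the distances are, and how one voter's distances compare with another's. We study rules that lack only the first kind of information. Such a \emph{comparison rule} can compare $d(i,a)$ with $d(j,b)$ for any voters $i,j$ and candidates $a,b$. Our question is: \emph{How much distortion remains once the order of all these distances is known?}

In social choice, this assumption is known as ordinal level comparability~\cite{Sen70,Ham76}. It underlies methods such as majority judgment~\cite{BL07}, in which voters grade the candidates on a common scale that has no numerical meaning. In algorithm design, it is the total-order model of Anshelevich and Zhu~\cite{AZ19}, or the quadruplet comparison model used in clustering~\cite{REGS26}.

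For rankings, the deterministic problem is settled. Anshelevich, Bhardwaj, and Postl~\cite{ABP15} proved a lower bound of $3$, and Gkatzelis, Halpern, and Shah~\cite{GHS20} matched it with their rule \PM. They also showed that the rule has distortion at most $2+\alpha$ when voters are \emph{$\alpha$-decisive}, meaning that each is at most $\alpha$ times as far from her favorite candidate as from any other. This bound is optimal as the number of candidates grows. In particular, the optimal distortion is $2$ for \emph{peer selection}, the case $V=C$, which is also the metric $1$-median problem.

These lower bounds do not apply to comparison rules. Each uses two symmetric groups of voters, and the adversary collapses one group to a point after the rule has chosen. A single comparison between the groups reveals which one is collapsed, and hence reveals an optimal candidate. The bounds thus leave open whether the distortion of \PM is a cost of ordinal information as such, or only of keeping the voters' scales separate.

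\subsection{Our Results \& Techniques}

Write $\rho_\alpha=1+\sqrt{1+\alpha}$. All our lower bounds come from one construction, presented in the \emph{Staircase Lemma} of Section~\ref{sec:stair}. It gives a family of $\alpha$-decisive metrics that, after an arbitrarily small perturbation, order all voter--candidate distances identically. For every candidate, one of these metrics places a rival $\rho_\alpha$ times closer to all voters but one.

The underlying preferences form a Condorcet cycle. It is easy to make any given candidate of such a cycle look bad with distances $1$ and $3$ (see~\cite{CR22} for these metrics), but the metrics needed for different candidates order the distances differently. We instead split each candidate's distances into a near part and a far part, and put all near parts below all far parts. Each metric then has two synchronized jumps, one among the near distances and one among the far distances.

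In Section~\ref{sec:dist} we deduce that every deterministic comparison rule has distortion at least $\rho_\alpha-O(1/m)$ with $m$ candidates (Theorem~\ref{thm:lower}). For $\alpha=0$ and unboundedly many candidates, \PM is therefore optimal even among comparison rules. This remains true for peer selection, where the rule knows the order of all pairwise distances in the space (Theorem~\ref{thm:peer}). In general metrics, by contrast, the bound of $3$ can be beaten. Our rule \QC reads four quantiles of each candidate's distances and has distortion at most $8/3$ (Theorem~\ref{thm:upper}).

We do not determine the optimal distortion for $\alpha>0$. In Section~\ref{sec:object} we do show that the factor $\rho_\alpha$ in the Staircase Lemma is best possible for every $\alpha$. Some comparison rule guarantees that no rival is more than $\rho_\alpha$ times closer to over three quarters of the voters (Theorem~\ref{thm:object}). The lemma also shows that, for three or more centers, no deterministic comparison-based algorithm improves on the proportionality guarantee of \GC~\cite{CFLM19} (Corollary~\ref{cor:cluster}). In Appendix~\ref{sec:fair} we show that the fairness ratio $2+\alpha$ of \PM is optimal among deterministic comparison rules for every $\alpha$. Table~\ref{tab:results} collects these bounds.

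\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Objective & Lower bound & Upper bound\\
\midrule
Distortion, peer selection or $\alpha=0$ & $2$ & $2$ \cite{GHS20}\\
Distortion, general metrics & $1+\sqrt2$ & $8/3$\\
Distortion, $\alpha$-decisive & $1+\sqrt{1+\alpha}$ & $2+\alpha$ \cite{GHS20}, and $8/3$\\
Objection factor, $\alpha$-decisive, threshold in $[3/4,1)$ & $1+\sqrt{1+\alpha}$ & $1+\sqrt{1+\alpha}$\\
Proportional clustering, at least three centers & $1+\sqrt2$ & $1+\sqrt2$ \cite{CFLM19}\\
Fairness ratio, $\alpha$-decisive & $2+\alpha$ & $2+\alpha$ \cite{GHS20}\\
\bottomrule
\end{tabular}
\caption{Bounds for deterministic comparison rules on instances of unbounded size. Entries without a citation are proved here.}
\label{tab:results}
\end{table}

\section{Model}\label{sec:model}

There are $n$ voters $V$ and $m$ candidates $C$, and the two sets may overlap. They are located in a metric space with distance $d$. Several of them may share a location, so formally $d$ is a pseudometric on $V\cup C$. The \emph{social cost} of a candidate $c$ is $\SC(c,d)=\sum_{i\in V}d(i,c)$.

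\paragraph{Comparison Profiles.}
The \emph{comparison profile} induced by $d$ is the weak order on $V\times C$ in which $(i,a)$ weakly precedes $(j,b)$ if and only if $d(i,a)\le d(j,b)$. The profile reveals ties, so our lower bounds do not depend on adversarial tie-breaking.

\paragraph{Comparison Rules and Distortion.}
A \emph{comparison rule} maps each comparison profile to a candidate. All rules that we study are deterministic. The \emph{distortion} of a rule is the least $D$ such that, for every instance, its output $a$ satisfies $\SC(a,d)\le D\cdot\min_{c\in C}\SC(c,d)$. Unless we say otherwise, $n$ and $m$ are unbounded.

\paragraph{Decisive Voters.}
Following Anshelevich and Postl~\cite{AP17}, for $\alpha\in[0,1]$ we call a metric \emph{$\alpha$-decisive} if each voter $i$ has a closest candidate $\tp(i)$ with $d(i,\tp(i))\le\alpha\, d(i,c)$ for all $c\ne\tp(i)$. Every metric is $1$-decisive, and peer selection is $0$-decisive. A comparison profile determines the voters' rankings up to ties. Hence \PM is a comparison rule, and its distortion on $\alpha$-decisive metrics is at most $2+\alpha$~\cite[Theorem~1]{GHS20}. The constant $\rho_\alpha$ satisfies
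\begin{equation}\label{eq:rho}
\rho_\alpha^2=2\rho_\alpha+\alpha
\qquad\text{and}\qquad
2\le\rho_\alpha\le2+\alpha .
\end{equation}

\paragraph{Quantiles.}
For $p\in[0,1)$, let $Q_c(p)$ be the $(\lfloor pn\rfloor+1)$-th smallest of the $n$ distances from the voters to $c$. Thus $Q_c(p)\le t$ if and only if more than $pn$ voters are within distance $t$ of $c$. The function $Q_c$ is nondecreasing, and
\[
\avg(c):=\frac{\SC(c,d)}{n}=\int_0^1Q_c(p)\,dp .
\]
A comparison rule can compare any two quantiles of any two candidates.

\section{Staircase Lemma}\label{sec:stair}

We first describe how to make several metrics look the same to a comparison rule. Call finitely many metrics \emph{aligned} if there is a \emph{level function} $\ell:V\times C\to\mathbb R$ such that each metric, restricted to $V\times C$, is a nondecreasing function of $\ell$.

\begin{lemma}\label{lem:aligned}
Let $d_0,\dots,d_k$ be aligned, and let $d^*$ be their sum. For every $w$ and every $\varepsilon>0$, the metric $d_w+\varepsilon d^*$ induces the same comparison profile as $d^*$. If all the $d_w$ are $\alpha$-decisive with the same top choices, then so is $d_w+\varepsilon d^*$.
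\end{lemma}
\begin{proof}
Let $e,e'\in V\times C$ with $\ell(e)\le\ell(e')$. All the differences $d_w(e')-d_w(e)$ are nonnegative. If they all vanish, then $e$ and $e'$ are tied in both $d^*$ and $d_w+\varepsilon d^*$. Otherwise $e$ is strictly shorter than $e'$ in both. The triangle inequalities and, for fixed top choices, the decisiveness inequalities are preserved by nonnegative linear combinations.
\end{proof}

A comparison rule therefore returns the same candidate on all the metrics $d_w+\varepsilon d^*$. In a lower bound, we may choose $w$ after seeing that candidate, evaluate it in $d_w$, and let $\varepsilon\to0$.

\begin{definition}[Staircase]\label{def:stair}
Fix $\alpha\in[0,1]$, $n\ge2$, and $R\in[1,2+\alpha]$. The \emph{staircase} has voters $1,\dots,n$ and the $2n+1$ candidates $c_0,\dots,c_n,f_1,\dots,f_n$. For $w\in\{0,\dots,n\}$, let $s_w(j)=1$ if $j\le w$ and $s_w(j)=R$ if $j>w$. The levels and the distances $d_w$ are as follows.
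\[
\begin{array}{lcc}
\toprule
\text{pair}&\text{level}&d_w\\
\midrule
(i,f_i)&0&\alpha\\
(i,c_j),\ i\le j&j&s_w(j)\\
(i,f_j),\ i\ne j&n+1&R\\
(i,c_j),\ i>j&n+2+j&R\,s_w(j)\\
\bottomrule
\end{array}
\]
\end{definition}

As the level increases, $d_w$ runs through values from $\alpha,1,R,R^2$ in that order, so each $d_w$ is a nondecreasing function of the level. Figure~\ref{fig:stair} shows an example. We next check that the distances come from a metric.

\begin{figure}[ht]
\centering
$\begin{array}{c|ccccc}
\ell&c_0&c_1&c_2&c_3&c_4\\\hline
1&6&1&2&3&4\\
2&6&7&2&3&4\\
3&6&7&8&3&4\\
4&6&7&8&9&4
\end{array}$
\quad
$\begin{array}{c|ccccc}
d_2&c_0&c_1&c_2&c_3&c_4\\\hline
1&R&1&1&R&R\\
2&R&R&1&R&R\\
3&R&R&R&R&R\\
4&R&R&R&R^2&R
\end{array}$
\quad
$\begin{array}{c|ccccc}
d_4&c_0&c_1&c_2&c_3&c_4\\\hline
1&R&1&1&1&1\\
2&R&R&1&1&1\\
3&R&R&R&1&1\\
4&R&R&R&R&1
\end{array}$
\caption{The levels and two metrics of the staircase with four voters, omitting the candidates $f_j$. In $d_2$, every voter except voter $3$ is $R$ times as far from $c_3$ as from $c_2$.}
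\label{fig:stair}
\end{figure}

\begin{lemma}\label{lem:metric}
If $R^2\le2R+\alpha$ or $w\ge n-1$, then $d_w$ extends to an $\alpha$-decisive metric on $V\cup C$ with $\tp(i)=f_i$ for every voter $i$.
\end{lemma}
\begin{proof}
Voter $i$ is at distance $\alpha$ from $f_i$ and at distance at least $1$ from every other candidate, which gives decisiveness.

Regard $d_w$ as edge lengths on the complete bipartite graph between $V$ and $C$. We show that
\begin{equation}\label{eq:quad}
d_w(i,a)\le d_w(i,a')+d_w(i',a')+d_w(i',a)
\qquad\text{for all } i\ne i',\ a\ne a'.
\end{equation}
By repeatedly applying~\eqref{eq:quad}, every path from a voter to a candidate can be reduced to a single edge without increasing its length. The shortest-path distance is then the required extension.

Call the edges $(i,f_i)$ \emph{favorite}. They form a matching, and every other edge has length at least $1$. If the path $i,a',i',a$ has at most one favorite edge, its length is at least $2+\alpha\ge R$. If it has two, its middle edge is $(i',f_i)$, which has length $R$. So~\eqref{eq:quad} holds whenever $d_w(i,a)\le R$.

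The remaining case is $a=c_j$ with $w<j<i$, where $d_w(i,a)=R^2$. This cannot occur when $w\ge n-1$, so we may assume $R^2\le2R+\alpha$. Since $j>w$, the last edge $(i',c_j)$ has length at least $R$. If $a'=f_i$, the first two edges have lengths $\alpha$ and $R$. If $a'\ne f_i$, the first edge has length at least $R$ because $i>w$, and the second has length at least $\alpha$. In both cases the path has length at least $2R+\alpha\ge R^2$.
\end{proof}

\begin{lemma}[\textsc{Staircase Lemma}]\label{lem:stair}
Let $\alpha\in[0,1]$, $n\ge2$, and $R=\rho_\alpha$. Then $d_0,\dots,d_n$ are aligned $\alpha$-decisive metrics with the same top choices. For every candidate $a$, there is a $w$ such that
\[
d_w(i,a)=\rho_\alpha\cdot d_w(i,c_w)\qquad\text{for all but at most one voter } i.
\]
Moreover, $d_w(i,c_w)\in\{1,\rho_\alpha\}$ for all $i$ and $w$.
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{eq:rho} and Lemma~\ref{lem:metric}, and the last from $s_w(w)=1$.

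If $a=c_j$ with $j\ge1$, take $w=j-1$. Each voter $i<j$ is at distance $R$ from $c_j$ and $1$ from $c_w$. Each voter $i>j$ is at distance $R^2$ from $c_j$ and $R$ from $c_w$. The only exception is voter $j$.

If $a=c_0$ or $a=f_j$, take $w=n$. Every voter is at distance $1$ from $c_n$, and all but at most one are at distance $R$ from $a$.
\end{proof}

\section{The Distortion of Deterministic Comparison Rules}\label{sec:dist}

The general lower bound now follows by summing over the voters.

\begin{theorem}\label{thm:lower}
For every $m\ge5$ and $\alpha\in[0,1]$, every deterministic comparison rule has distortion at least
\[
1+\sqrt{1+\alpha}-\frac{12}{m-2}
\]
on $\alpha$-decisive metrics with $m$ candidates.
\end{theorem}
\begin{proof}
Write $\rho=\rho_\alpha$, and use the staircase with $R=\rho$ and $n=\lfloor(m-1)/2\rfloor\ge(m-2)/2$. If $m$ is even, add a second candidate at the location of $c_0$. Let $a$ be the rule's output on the common profile given by Lemma~\ref{lem:aligned}, and choose $w$ by Lemma~\ref{lem:stair}. The exceptional voter contributes at most $\rho$ to $\SC(c_w,d_w)$, and $\SC(c_w,d_w)\ge n$. Since $\rho^2<6$,
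\[
\frac{\SC(a,d_w)}{\SC(c_w,d_w)}
\ge\frac{\rho\,(\SC(c_w,d_w)-\rho)}{\SC(c_w,d_w)}
\ge\rho-\frac{\rho^2}{n}
\ge\rho-\frac{12}{m-2}.\qedhere
\]
\end{proof}

\subsection{Peer Selection}

Theorem~\ref{thm:lower} does not cover peer selection, even at $\alpha=0$. When $V=C$, the points $c_j$ also contribute to the social cost, and the rule can compare their mutual distances with all the others. We deal with both issues by replacing each voter with a large group.

\begin{theorem}\label{thm:peer}
Let $k\ge1$ and $n=k^2+k+1$. For peer selection on $n$ points, every deterministic comparison rule has distortion at least $2-4/(k+2)\ge2-4/\sqrt n$.
\end{theorem}
\begin{proof}
The points are $c_0,\dots,c_k$ together with groups $G_1,\dots,G_k$ of $k$ points each. For $w\in\{0,\dots,k\}$, let $s_w(j)=1$ if $j\le w$ and $s_w(j)=2$ otherwise. For $v\in G_i$, set
\[
d_w(v,c_j)=\begin{cases}s_w(j)&\text{if } i\le j,\\ 2s_w(j)&\text{if } i>j.\end{cases}
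\]
Every other pair of distinct points is at distance $2$.

All nonzero distances lie in $\{1,2,4\}$, so only a side of length $4$ could violate the triangle inequality. Such a side joins $v\in G_i$ to $c_j$ with $w<j<i$. Both endpoints are at distance at least $2$ from every other point, so $d_w$ is a metric. These metrics are aligned: assign level $0$ to the pairs $(v,v)$, level $j$ to the pairs of length $s_w(j)$, level $k+1$ to the pairs of fixed length $2$, and level $k+2+j$ to the pairs of length $2s_w(j)$. Summing the distances gives
\[
\SC(c_j,d_w)=k\bigl(s_w(j)(2k-j)+2\bigr).
\]

Let $a$ be the rule's output on the common profile. If $a=c_j$ with $j\ge1$, then
\[
\frac{\SC(c_j,d_{j-1})}{\SC(c_{j-1},d_{j-1})}
=\frac{2(2k-j)+2}{2k-j+3}
=2-\frac{4}{2k-j+3}\ge2-\frac4{k+3}.
\]
Otherwise we use $d_k$. In this metric, $c_0$ has cost $k(2k+2)$ and each group point has cost at least $2(k^2-1)+(k+1)$. Both are at least $2k^2$, while $c_k$ has cost $k(k+2)$. The ratio is at least $2-4/(k+2)$.
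\end{proof}

Together with the upper bound of~\cite{GHS20}, this settles the case $\alpha=0$.

\begin{corollary}
Both for $0$-decisive metrics and for peer selection, the optimal distortion of deterministic comparison rules on instances of unbounded size is exactly $2$. It is attained by \PM.
\end{corollary}

\subsection{Distortion Below 3 in General Metrics}

The obvious comparison rule is to minimize the median distance, as majority judgment does. This does not beat $3$. On a line, place $b$ and $k$ voters at $0$, another $k+1$ voters at $1$, and $a$ at $2-\varepsilon$. Then $a$ has the smaller median, but its cost approaches three times that of $b$. In this example $b$ is much better than $a$ at both the lower and the upper quartile. Our rule makes a provisional choice and then looks for a challenger of this kind.

\begin{definition}[Rule \QC]
Let $g$ be a candidate minimizing $Q_g(2/5)$. Call a candidate $c$ a \emph{challenger} if
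\[
Q_c(1/4)\le Q_g(2/5)\qquad\text{and}\qquad Q_c(3/4)\le Q_g(1/2).
\]
If there is no challenger, return $g$. Otherwise return a challenger $f$ minimizing $Q_f(1/4)$. Ties are broken arbitrarily.
\end{definition}

With linear-time selection, the rule uses $O(nm)$ comparisons. Its analysis needs four consequences of the triangle inequality.

\begin{lemma}\label{lem:quant}
For any candidates $a$ and $b$, any $p\in[0,1)$, and any $q\in(0,1)$:
\begin{enumerate}
\item[\textup{(i)}] $Q_a(p)\le Q_b(p)+d(a,b)$;
\item[\textup{(ii)}] $d(a,b)\le Q_a(q)+Q_b(1-q)$;
\item[\textup{(iii)}] $Q_a(p+q)\le Q_a(q)+Q_b(p)+Q_b(1-q)$, provided that $p+2q\le1$;
\item[\textup{(iv)}] $\avg(a)-\avg(b)\le2\int_0^qQ_a(t)\,dt+(1-2q)\,d(a,b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds because $d(i,a)\le d(i,b)+d(a,b)$ for every voter $i$. For (ii), more than $qn$ voters are within $Q_a(q)$ of $a$, and more than $(1-q)n$ are within $Q_b(1-q)$ of $b$. Some voter is in both sets.

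For (iii), let $A$ be the set of voters within $Q_a(q)$ of $a$, and let $B$ be the set within $Q_b(p)$ of $b$. If $A$ and $B$ intersect, then $d(a,b)\le Q_a(q)+Q_b(p)$, and the claim follows from (i) and $p+q\le1-q$. If they are disjoint, then $|A\cup B|>(p+q)n$. By (ii), every voter in $A\cup B$ is within $Q_a(q)+Q_b(p)+Q_b(1-q)$ of $a$, and the claim follows again.

For (iv), write $\Delta=d(a,b)$. Since $d(i,b)\ge|d(i,a)-\Delta|$, each voter satisfies
\[
d(i,a)-d(i,b)\le\min\{2d(i,a)-\Delta,\ \Delta\}.
\]
Averaging gives $\avg(a)-\avg(b)\le\int_0^1\min\{2Q_a(t)-\Delta,\Delta\}\,dt$. Now use the first term of the minimum on $[0,q)$ and the second on $[q,1)$.
\end{proof}

\begin{theorem}\label{thm:upper}
In general metric spaces, \QC has distortion at most $8/3$.
\end{theorem}
\begin{proof}
Let $a$ be the output and let $b$ be any candidate. We show that $\avg(a)-\avg(b)\le\frac53\avg(b)$. Let $x_1\le\dots\le x_5$ be the values of $Q_b$ at $\frac1{10},\frac14,\frac25,\frac35,\frac34$, and write
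\[
[k_1,\dots,k_5]=\frac1{60}\sum_{j=1}^5k_jx_j,
\qquad
Y=\int_0^{1/10}Q_b(t)\,dt+\int_{3/4}^1Q_b(t)\,dt .
\]
Since $Q_b$ is nondecreasing,
\begin{align}
\avg(b)&\ge Y+[9,9,12,9,0],\label{eq:b1}\\
\tfrac53\avg(b)&\ge\tfrac53\,[9,9,12,9,15]=[15,15,20,15,25].\label{eq:b2}
\end{align}
Let $r=Q_g(2/5)$ and $\Lambda=Q_g(1/2)$. By the choice of $g$, we have $r\le x_3$. Part (iii) of Lemma~\ref{lem:quant}, applied to $g$ and $b$ with $q=2/5$ and $p=1/10$, then gives
\begin{equation}\label{eq:Lambda}
\Lambda\le x_1+x_3+x_4 .
\end{equation}
We distinguish four cases. Roman numerals refer to Lemma~\ref{lem:quant}.

\medskip\noindent\emph{Case 1: there is no challenger, and $x_5>\Lambda$.}
Here $a=g$. By (iv) with $q=1/2$,
\[
\avg(a)-\avg(b)\le\tfrac45r+\tfrac15\Lambda\le[0,0,48,0,12].
\]

\noindent\emph{Case 2: there is no challenger, and $x_5\le\Lambda$.}
Again $a=g$. Since $b$ is not a challenger, $r<x_2$. By (iv) and (ii), both with $q=2/5$,
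\[
\avg(a)-\avg(b)\le\tfrac45r+\tfrac15(r+x_4)\le[0,60,0,12,0].
\]

\noindent\emph{Case 3: $a$ is a challenger, and $x_5>\Lambda$.}
We have $Q_a(1/4)\le r\le x_3$ and $Q_a(3/4)\le\Lambda$. By (ii), $d(a,b)\le\Lambda+x_2$. Using (i) on $[3/4,1)$, we obtain
\[
\avg(a)\le\tfrac14x_3+\tfrac12\Lambda+\tfrac14(\Lambda+x_2)+Y .
\]
The total coefficient of $\Lambda$ is $\frac34=\frac{24}{60}+\frac{21}{60}$. We bound $\Lambda$ by $x_5$ in the first part and by~\eqref{eq:Lambda} in the second. This gives $\avg(a)\le Y+[21,15,36,21,24]$. Subtracting~\eqref{eq:b1},
\[
\avg(a)-\avg(b)\le[12,6,24,12,24].
\]

\noindent\emph{Case 4: $a$ is a challenger, and $x_5\le\Lambda$.}
If $b$ is a challenger, then $Q_a(1/4)\le x_2$ by the choice of $a$. If it is not, then $x_2>r\ge Q_a(1/4)$. In either case $Q_a(1/4)\le x_2$, and so
\[
Q_a(t)\le
\begin{cases}
x_2 & \text{for } t\in[0,\frac14],\\[2pt]
x_2+Q_b(t-\frac14)+x_5 & \text{for } t\in[\frac14,\frac7{20}], \text{ by (iii) with } q=\frac14,\\[2pt]
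x_1+x_3+x_4 & \text{for } t\in[\frac7{20},\frac34], \text{ by } Q_a(\frac34)\le\Lambda \text{ and \eqref{eq:Lambda}},\\[2pt]
Q_b(t)+x_2+x_5 & \text{for } t\in[\frac34,1), \text{ by (i) and (ii) with } q=\frac14.
\end{cases}
\]
Integrating gives $\avg(a)\le Y+[24,36,24,24,21]$. Subtracting~\eqref{eq:b1},
\[
\avg(a)-\avg(b)\le[15,27,12,15,21].
\]

It remains to compare the four bounds with~\eqref{eq:b2}. Because $0\le x_1\le\dots\le x_5$, the value $[k_1,\dots,k_5]$ is a nonnegative linear combination of the suffix sums $k_j+\dots+k_5$. These sums are as follows.
\[
\begin{array}{lccccc}
\toprule
&j=1&j=2&j=3&j=4&j=5\\
\midrule
\text{Case 1}&60&60&60&12&12\\
\text{Case 2}&72&72&12&12&0\\
\text{Case 3}&78&66&60&36&24\\
\text{Case 4}&90&75&48&36&21\\
\midrule
\text{Right side of \eqref{eq:b2}}&90&75&60&40&25\\
\bottomrule
\end{array}
\]
The last row dominates every other row, so $\avg(a)-\avg(b)\le\frac53\avg(b)$ in all cases.
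\end{proof}

The optimal distortion of deterministic comparison rules in general metrics thus lies in $[1+\sqrt2,\,8/3]$. For every $\alpha>2/3$, comparisons across voters strictly improve on $2+\alpha$.

\section{Objections by Supermajorities}\label{sec:object}

The Staircase Lemma gives more than a bound on social cost, since almost every voter gains the full factor $\rho_\alpha$ from the rival. We now show that no construction can achieve this with a larger factor. The following definition is a supermajority version of the $\beta$-plurality points of Aronov et al.~\cite{ABGH21}.

\begin{definition}
Let $\theta\in[1/2,1)$ and $\lambda\ge1$. A candidate $a$ is \emph{$(\theta,\lambda)$-blocked} by a candidate $b$ in a metric $d$ if more than $\theta n$ voters $i$ have $d(i,a)>\lambda\,d(i,b)$. The \emph{$\theta$-objection factor} of a rule is the infimum of the $\lambda$ for which its output is never $(\theta,\lambda)$-blocked.
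\end{definition}

In general metrics, a candidate with the smallest median distance is never $(1/2,1+\sqrt2)$-blocked, by the ball-growing argument of Chen et al.~\cite{CFLM19} and of Filtser and Filtser~\cite{FF24}. To make use of decisiveness, we add a second step to their argument. We show that if this candidate can be blocked, then the candidate that blocks it cannot.

\begin{theorem}\label{thm:object}
For every $\alpha\in[0,1]$ and $\theta\in[3/4,1)$, the optimal $\theta$-objection factor of deterministic comparison rules on $\alpha$-decisive instances of unbounded size is exactly $1+\sqrt{1+\alpha}$. For $\alpha=1$, this holds for every $\theta\in[1/2,1)$.
\end{theorem}
\begin{proof}
Write $\rho=\rho_\alpha$. For the lower bound, take $\lambda<\rho$ and a staircase with $n-1>\theta n$. By Lemmas~\ref{lem:aligned} and~\ref{lem:stair}, the rule's output is $(\theta,\lambda)$-blocked in $d_w+\varepsilon d^*$ for some $w$ and all sufficiently small $\varepsilon$.

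For the upper bound, fix a comparison profile, and let $a$ minimize $Q_a(1/2)$. For any candidate $c$, more than $n/2$ voters are within $Q_a(1/2)$ of $a$, and at least $n/2$ voters are at distance at least $Q_c(1/2)$ from $c$. Hence every set of more than $n/2$ voters contains voters $i$ and $j$ with
\begin{equation}\label{eq:median}
d(j,a)\le Q_a(1/2)\le Q_c(1/2)\le d(i,c).
\end{equation}

Say that one candidate \emph{beats} another if the second is $(3/4,\rho)$-blocked by the first in some $\alpha$-decisive metric that induces the profile. The rule returns $a$ if no candidate beats $a$. Otherwise it returns a candidate $b$ that beats $a$. It suffices to show that no candidate beats such a $b$.

Suppose that $b$ beats $a$ in the metric $d$, and that $c$ beats $b$ in the metric $d'$. More than $n/2$ voters belong to both blocking sets. Choose $i$ and $j$ among them as in~\eqref{eq:median}. Both voters strictly prefer $c$ to $b$ and $b$ to $a$. Since $d$ and $d'$ induce the same profile, the inequalities
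\begin{equation}\label{eq:chain}
d(j,c)<d(j,b)<d(j,a)\le d(i,c)<d(i,b)
\end{equation}
hold in both metrics. Let $f$ be a candidate closest to $j$; it is closest in both metrics.

First consider $d'$. We have $d'(c,f)\le d'(j,c)+d'(j,f)\le2d'(j,c)$. Since $j$ is in the blocking set, $d'(j,c)<d'(j,b)/\rho\le d'(i,c)/\rho$. Using $\rho\ge2$ and the fact that $i$ is in the blocking set,
\[
d'(i,f)\le\Bigl(1+\frac2\rho\Bigr)d'(i,c)\le\rho\,d'(i,c)<d'(i,b).
\]
The same comparison holds in $d$, that is, $d(i,f)<d(i,b)$.

Now consider $d$. By~\eqref{eq:chain}, $b$ is not a closest candidate of $j$. Decisiveness therefore gives $d(j,f)\le\alpha\,d(j,b)\le\frac\alpha\rho\,d(j,a)$. Using~\eqref{eq:chain} and~\eqref{eq:rho},
\[
d(i,a)\le d(i,f)+d(j,f)+d(j,a)\le\Bigl(2+\frac\alpha\rho\Bigr)d(i,b)=\rho\,d(i,b).
\]
This contradicts the fact that $i$ is in the set that blocks $a$.

Finally, for $\alpha=1$ and $\theta\ge1/2$, the rule can simply return $a$. We recall the known argument. If $b$ blocks $a$ with factor $\rho$, apply~\eqref{eq:median} with $c=b$ to the blocking set. Then
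\[
d(i,a)\le d(i,b)+d(j,b)+d(j,a)\le\Bigl(2+\frac1\rho\Bigr)d(i,b)=\rho\,d(i,b),
\]
which is a contradiction.
\end{proof}

The rule in this proof depends on $\alpha$, and we do not claim that it is efficient when $\alpha<1$.

\subsection{Connecting the Staircase to Proportional Clustering}

Chen et al.~\cite{CFLM19} call a set $X$ of at most $k$ candidates \emph{$\lambda$-proportional} if there is no candidate $b$ for which at least $\lceil n/k\rceil$ voters $i$ satisfy $\lambda\,d(i,b)<\min_{c\in X}d(i,c)$. Their algorithm \GC always finds a $(1+\sqrt2)$-proportional set, and they prove a lower bound of $2$ for arbitrary algorithms. \GC grows balls around the candidates at a common rate, so it uses only the comparison profile. No deterministic algorithm with this input does better.

\begin{corollary}\label{cor:cluster}
For every $k\ge3$ and $\lambda<1+\sqrt2$, no deterministic algorithm that sees only the comparison profile always returns a $\lambda$-proportional set of at most $k$ candidates.
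\end{corollary}
\begin{proof}
Take two copies of the staircase with three voters, $\alpha=1$, and $R=1+\sqrt2$. Add $k-3$ small blocks, each consisting of two voters and one candidate at a single location. For each $w\in\{0,1,2,3\}$, use $d_w$ inside both copies, and put points of different blocks at distance $100$. These are aligned metrics, so by Lemma~\ref{lem:aligned} we may fix the output $X$ before choosing $w$. There are $2k$ voters, so two voters suffice to violate proportionality.

If $X$ omits the candidate of a small block, the two voters of that block give a violation. Otherwise $X$ has at most three members in the two copies, so one copy contains at most one member of $X$. Let $a$ be that member, or any candidate of the copy if there is none. Each voter $i$ of the copy is at distance at least $d_w(i,a)$ from $X$. By Lemma~\ref{lem:stair}, for some $w$, two of these voters are at least $1+\sqrt2$ times as far from $X$ as from $c_w$. The violation is strict, so it survives a sufficiently small perturbation.
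\end{proof}

\section{Other Related Work}\label{sec:related}

Anshelevich and Zhu~\cite{AZ19} compare one-sided rankings, two-sided rankings, and the total order of edge weights for maximum-weight bipartite matching. The distinction that we study, between the cost of ordinal information and the cost of local information, is drawn in their paper. Hajiaghayi and Mahdavi~\cite{HM26} prove a lower bound of $3/2$ for metric maximum cut that holds even with the complete order of edge lengths. For peer selection from rankings, they place the optimal randomized distortion in $[1+1/\sqrt3,\,7/4]$. Raychaudhury et al.~\cite{REGS26} show that, for $k\ge2$, a constant approximation to $k$-median from distance comparisons requires extra centers. Theorem~\ref{thm:peer} gives the tight deterministic lower bound for $k=1$.

Other work goes below distortion $3$ by giving the rule some cardinal information, such as preference strengths~\cite{AAZ19} or threshold approvals~\cite{AFJV24}. These signals describe ratios between the distances of one voter, which a comparison profile does not report. Randomization is another way to go below $3$~\cite{CRWW24}. With rankings alone, recent upper bounds~\cite{Sha26,CFHRWY26} come close to the lower bound of about $2.1126$ due to Charikar and Ramakrishnan~\cite{CR22}.

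\section{Discussion}\label{sec:disc}

The guarantees of \PM respond differently to complete ordinal information. Its distortion for peer selection and its fairness ratio cannot be improved by any deterministic comparison rule. Its distortion of $3$ in general metrics can be improved, but not below $1+\sqrt2$.

The main open problem is to close the gap between $1+\sqrt2$ and $8/3$. By Theorem~\ref{thm:object}, a stronger lower bound cannot come from making a majority of the voters each lose a larger factor. It would have to spread the loss unevenly. We also do not know whether $2+\alpha$ can be beaten for $0<\alpha\le2/3$, or what distortion randomized comparison rules can achieve. Finally, outside peer selection, our model does not let the rule compare distances between two voters or between two candidates. It would be interesting to know how much those comparisons add.

\appendix
\section{Comparison Rules and the Fairness Ratio}\label{sec:fair}

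Let $\phi_k(c,d)$ be the sum of the $k$ largest distances from the voters to $c$. The \emph{fairness ratio} of a rule~\cite{GKM17} is the worst case, over instances and over $k$, of $\phi_k(a,d)/\min_c\phi_k(c,d)$, where $a$ is the output. On $\alpha$-decisive metrics, \PM has fairness ratio at most $2+\alpha$~\cite[Appendix~D]{GHS20}.

\begin{proposition}
For every $\alpha\in[0,1]$, every deterministic comparison rule has fairness ratio at least $2+\alpha$ on $\alpha$-decisive instances of unbounded size.
\end{proposition}
\begin{proof}
Use the staircase with $R=2+\alpha$, and keep only $d_{n-1}$ and $d_n$. By Lemma~\ref{lem:metric}, these are aligned $\alpha$-decisive metrics with the same top choices. Let $a$ be the rule's output on their common profile.

If $a\ne c_n$, then in $d_n$ some voter is at distance $R$ from $a$, while every voter is at distance $1$ from $c_n$. The ratio for $k=1$ is at least $R$. If $a=c_n$, then in $d_{n-1}$ the social cost of $a$ is $nR$ and that of $c_{n-1}$ is $n-1+R$. The ratio for $k=n$ is at least $nR/(n-1+R)$, which tends to $R$ as $n\to\infty$.
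\end{proof}

\begin{thebibliography}{99}

\bibitem{AAZ19}
B.~Abramowitz, E.~Anshelevich, and W.~Zhu.
Awareness of voter passion greatly improves the distortion of metric social choice.
In \emph{WINE}, 2019.

\bibitem{ABP15}
E.~Anshelevich, O.~Bhardwaj, and J.~Postl.
Approximating optimal social choice under metric preferences.
In \emph{AAAI}, 2015.

\bibitem{AFJV24}
E.~Anshelevich, A.~Filos-Ratsikas, C.~Jerrett, and A.~A. Voudouris.
Improved metric distortion via threshold approvals.
In \emph{AAAI}, 2024.

\bibitem{AP17}
E.~Anshelevich and J.~Postl.
Randomized social choice functions under metric preferences.
\emph{Journal of Artificial Intelligence Research}, 58, 2017.

\bibitem{AZ19}
E.~Anshelevich and W.~Zhu.
Tradeoffs between information and ordinal approximation for bipartite matching.
\emph{Theory of Computing Systems}, 63, 2019. arXiv:1707.01608.

\bibitem{ABGH21}
B.~Aronov, M.~de~Berg, J.~Gudmundsson, and M.~Horton.
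On $\beta$-plurality points in spatial voting games.
\emph{ACM Transactions on Algorithms}, 17(3), 2021.

\bibitem{BL07}
M.~Balinski and R.~Laraki.
A theory of measuring, electing, and ranking.
\emph{Proceedings of the National Academy of Sciences}, 104(21):8720--8725, 2007.

\bibitem{CFHRWY26}
Z.~Cai, F.~Frank, J.~Hastings, P.~Ramakrishnan, K.~Wang, and Q.~Ye.
Stable voting rules on the edge of optimal metric distortion.
arXiv:2609.08259, 2026.

\bibitem{CR22}
M.~Charikar and P.~Ramakrishnan.
Metric distortion bounds for randomized social choice.
In \emph{SODA}, 2022.

\bibitem{CRWW24}
M.~Charikar, P.~Ramakrishnan, K.~Wang, and H.~Wu.
Breaking the metric voting distortion barrier.
In \emph{SODA}, 2024.

\bibitem{CFLM19}
X.~Chen, B.~Fain, L.~Lyu, and K.~Munagala.
Proportionally fair clustering.
In \emph{ICML}, 2019.

\bibitem{FF24}
A.~Filtser and O.~Filtser.
Plurality in spatial voting games with constant $\beta$.
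\emph{Discrete \& Computational Geometry}, 2024.

\bibitem{GHS20}
V.~Gkatzelis, D.~Halpern, and N.~Shah.
Resolving the optimal metric distortion conjecture.
In \emph{FOCS}, 2020. arXiv:2004.07447.

\bibitem{GKM17}
A.~Goel, A.~K. Krishnaswamy, and K.~Munagala.
Metric distortion of social choice rules: Lower bounds and fairness properties.
In \emph{EC}, 2017.

\bibitem{HM26}
M.~Hajiaghayi and M.~Mahdavi.
Ordinal graph optimization: Minimum spanning trees, minimum cuts, and maximum cuts.
arXiv:2612.31472, 2026.

\bibitem{Ham76}
P.~J. Hammond.
Equity, Arrow's conditions, and Rawls' difference principle.
\emph{Econometrica}, 44(4), 1976.

\bibitem{REGS26}
R.~Raychaudhury, A.~Esmailpour, S.~Galhotra, and S.~Sintos.
Metric $k$-clustering using only weak comparison oracles.
arXiv:2601.19333, 2026.

\bibitem{Sen70}
A.~Sen.
\emph{Collective Choice and Social Welfare}.
Holden-Day, 1970.

\bibitem{Sha26}
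N.~Shah.
Draw, then draw: The metric distortion of random-size stable lotteries.
arXiv:2608.29308, 2026.

\end{thebibliography}
\end{document}
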